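# Exact bias compensation on the pot-pot plot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pot-pot plot represents an observation by its two potentials, the prior-weighted kernel density estimates of two classes. A flexible separator in this plane is meant to repair the bias of the estimates. For Gaussian kernels whose bandwidths do not shrink, we determine when the repair can be exact. The answer depends on an integer $k$, the rank of the potentials, which is at most the dimension $d$. For distinct, continuous and positive densities with $d\ge3$, the plot locally determines the posterior probability for a non-null set of bandwidth pairs if and only if $k\le2$. We find all such densities. With spherical kernels, they are radial up to a single harmonic polynomial, or constant on the leaves of an isoparametric foliation. With separate scaling and distinct means, the classes are elliptical or share an axis of symmetry. In contrast, almost any $k+1$ fixed bandwidth pairs remove the bias completely, for arbitrary densities. A nearest-neighbor rule on the resulting plot is strongly Bayes-consistent. For Lipschitz densities and $k\ge2$ it estimates the posterior almost everywhere at the rate $(\log n/n)^{1/(k+2)}$, without knowledge of $k$.

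**Key words:** Potential functions, smoothing bias, sufficiency, $DD$-plot, heat equation, isoparametric hypersurfaces.

**Mathematics Subject Classification:** 62H30, 62G07, 35K05, 53C40

## 1 Introduction

In supervised classification an object, described by a point $x\in\mathbb R^d$, is assigned to a class on the basis of labelled training data. We consider two classes with priors $p_1,p_2>0$ and densities $f_1,f_2$. The *Bayes rule* chooses the first class if the posterior probability
$$\eta(x)=\frac{p_1f_1(x)}{p_1f_1(x)+p_2f_2(x)}$$
is at least $1/2$. Kernel discriminant analysis replaces $p_jf_j$ by a kernel estimate, the *potential* of class $j$. The bias of this estimate vanishes as the bandwidth $h$ goes to zero, at the price of a variance of order $1/(nh^d)$.

Pokotylo and Mosler (2016) proposed to map each point to its pair of potentials and to train a second classifier on this *pot-pot plot*. They argue that the second classifier makes up for the bias of crude density estimates and escapes the curse of dimensionality, and they report good results even with very wide kernels. Their consistency theorems, however, let the bandwidth go to zero, so that the bias disappears by itself. Whether the second classifier can remove a bias that persists is left open.

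In this paper the kernels are Gaussian and the bandwidths are kept fixed. The potentials are then estimated uniformly at the rate $\sqrt{\log n/n}$ in every dimension. What remains to be decided is whether the smoothed potentials still determine $\eta$. This depends on the number $k$ of functionally independent potentials that arise as the bandwidths vary.

The main results are these:

- Almost any $k+1$ differences of potentials determine $\eta$, whatever the densities and however wide the kernels. For distinct, continuous and positive densities, fewer than $k$ almost never do.
- A nearest-neighbor rule based on $d+1$ such differences is strongly Bayes-consistent. For Lipschitz densities and $k\ge2$ its pointwise rate is that of a problem in $k$ variables. In particular it adapts to unknown rotational symmetries of the classes.
- The two-dimensional pot-pot plot can be exact on a non-null set of bandwidth pairs only if $k\le2$, and we list all densities of this kind. This solves, for integrable data, the analogue in codimension two of the problem of stationary isothermic surfaces.
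- With separate scaling and distinct class means, the list consists of elliptical classes and of classes with a common axis of symmetry.

Section 2 introduces the rank and two basic tools. Plots with several bandwidths are treated in Section 3, and their consistency in Section 4. Section 5 classifies the potentials of rank two. Section 6 applies the classification to the pot-pot plot under joint and separate scaling. Concluding remarks are given in Section 7.

## 2 Potentials and their rank

Let $d\ge2$. Fix positive definite matrices $\Sigma_1,\Sigma_2$, the *kernel shapes*, and let $\gamma_\Sigma$ be the $N(0,\Sigma)$ density. The potential of class $j$ at squared bandwidth $t=h^2$ is
$$\phi_j(x,t)=p_j\int\gamma_{t\Sigma_j}(x-y)f_j(y)\,dy .$$
We use the following standard properties.

- It is real-analytic on $\mathbb R^d\times(0,\infty)$. For fixed $t$, it and all its derivatives are square integrable and vanish at infinity.
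- As $t\to\infty$, it tends to zero together with its gradient.
- As $t\to0$, it tends to $p_jf_j$ in $L^1$, almost everywhere, and at each continuity point.
- If $\Sigma_j=I$, then $\partial_t\phi_j=\frac12\Delta\phi_j$.

Recall also that a nonzero analytic function on a connected open set vanishes only on a null set.

Let $V$ be the linear span of all functions $\partial_t^i\phi_j(\cdot,t)$ with $i\ge0$, $j=1,2$, $t>0$. Put
$$W(x)=\{\nabla u(x):u\in V\}=\operatorname{span}\{\nabla\phi_j(x,t): j=1,2,\ t>0\}.$$
The *rank of the potentials* is $k=\max_x\dim W(x)$. The set $O$ where the maximum is attained is open and has full measure. We write $W_j(x)$ and $k_j$ for the same objects built from class $j$ alone.

A smooth function $g$ is called *basic* if $\nabla g(x)\in W(x)$ at all points of $O$ in its domain. Near a point of $O$, any $k$ basic functions with independent gradients can be completed to a coordinate system. On a small coordinate box, the basic functions are exactly the smooth functions of these $k$ coordinates.

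**Examples**

- If the kernels are spherical and both densities are invariant under a compact group of isometries, then so are the potentials. Hence $k$ is at most the codimension of a generic orbit.
- If the kernels are spherical and both classes are mixtures of spherical distributions centered in one affine subspace of dimension $a$, then $k\le a+1$.
- If class $j$ is elliptical with shape $\Sigma_j$ for $j=1,2$, then $k_1=k_2=1$ and $k\le2$.

The first tool shows that very wide kernels always contribute a quadric.

**Lemma 2.1 (wide kernels).** *For each $j$ there is a point $c_j$ such that $(x-c_j)^T\Sigma_j^{-1}(x-c_j)$ is basic. If $f_j$ has a mean $\mu_j$, one may take $c_j=\mu_j$, and*
$$-t\nabla\log\phi_j(x,t)\to\Sigma_j^{-1}(x-\mu_j)\qquad(t\to\infty).\tag{2.1}$$

**Proof:** After a linear change of coordinates, $\Sigma_j=I$. Then $-t\nabla\log\phi_j(x,t)=x-M_t(x)$, where $M_t(x)$ is the mean of the density proportional to $e^{-|x-y|^2/2t}f_j(y)$. If $\mu_j$ exists, then $M_t(x)\to\mu_j$ by dominated convergence, which proves both claims in that case.

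In general, the Jacobian of $M_t$ is the covariance matrix of that density divided by $t$. Its norm is at most
$$\frac{\int t^{-1}|x-y|^2e^{-|x-y|^2/2t}f_j(y)\,dy}{\int e^{-|x-y|^2/2t}f_j(y)\,dy},$$
which tends to zero locally uniformly in $x$. Hence $M_t(x)-M_t(0)\to0$.

Let $E=\bigcap_{x\in O}W(x)$, and let $e_t$ be the component of $M_t(0)$ orthogonal to $E$. For every $x\in O$ we have $x-e_t+o(1)\in W(x)$. If $|e_t|\to\infty$, a limit point of $e_t/|e_t|$ would be a unit vector in both $E$ and $E^\perp$. So $e_t$ has a finite limit point $c_j$, and $x-c_j\in W(x)$ on $O$. $\square$

Applied to one class alone, the lemma shows that $k_j=1$ if and only if $f_j$ is elliptical with shape $\Sigma_j$.

By a *plot* we mean a nonconstant analytic map $Z:\mathbb R^d\to\mathbb R^m$. A point is *regular* for $Z$ if the Jacobian $DZ$ attains its maximal rank there. The plot is *sufficient* if $\eta(X)$ is almost surely a Borel function of $Z(X)$, where $X$ has density $p_1f_1+p_2f_2$. Equivalently, for every ratio of misclassification costs some separator on the plot attains the Bayes risk. For the pot-pot plot this is the same as attaining the Bayes risk for all priors, since the priors only rescale its axes.

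Our necessary conditions assume:

**(C)** The densities $f_1,f_2$ are continuous, positive and not identical.

Under (C), call a plot *locally sufficient* if every regular point has a neighborhood on which $\eta$ is a function of $Z$. A sufficient plot is locally sufficient, by the constant rank theorem, Fubini's theorem and the continuity of $\eta$. The converse can fail when the plot folds, so that separate pieces of one fiber carry different values of $\eta$.

The second tool turns local sufficiency into invariance. It needs no derivatives of $\eta$.

**Lemma 2.2 (invariance).** *Assume (C), and consider a family of locally sufficient plots. Let $N(x)$ be the intersection of the row spaces of $DZ(x)$ over those members $Z$ for which $x$ is regular. If a complete analytic vector field $T$ is orthogonal to $N(x)$ for almost every $x$, then $\eta$ is invariant under its flow. In particular, $N(x)=\{0\}$ cannot hold almost everywhere.*

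**Proof:** For each plot, Cramer's rule provides finitely many analytic vector fields, built from minors of $DZ$, that span $\ker DZ$ at regular points and vanish elsewhere. From all these fields choose a maximal system $T_1,\dots,T_l$ that is linearly independent at some point. Let $U$ be the set where its Gram determinant is nonzero. By maximality the system spans $N(x)^\perp$ on $U$. So $T=\sum a_iT_i$ there, with smooth coefficients.

Local sufficiency gives $T_i\eta=0$ on $U$ in the sense of distributions, hence $T\eta=0$. Thus $\eta$ is constant on every arc of a trajectory that lies in $U$. By analyticity, a trajectory that meets $U$ leaves it only at isolated times. Since $\eta$ is continuous and $U$ is dense, $\eta$ is constant on all trajectories.

If $N(x)=\{0\}$ almost everywhere, this applies to all constant fields. Then $\eta$ is constant and $f_1=f_2$, contrary to (C). $\square$

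## 3 Multiple bandwidths

For a pair $\theta=(s,t)$ of squared bandwidths, let
$$\psi(x,\theta)=\phi_1(x,s)-\phi_2(x,t)$$
be the discriminant function of the classical kernel rule. For $m$ such pairs define the plot
$$Z(x)=\bigl(\psi(x,\theta_1),\dots,\psi(x,\theta_m)\bigr).\tag{3.1}$$
If it is sufficient, so is the plot of all $2m$ potentials. "Almost all bandwidths" refers to Lebesgue measure on $(0,\infty)^{2m}$. Write $x\sim x'$ if $\phi_j(x,t)=\phi_j(x',t)$ for both $j$ and all $t$.

**Theorem 3.1 (number of bandwidths).** *For almost all bandwidths, the plot (3.1) has maximal rank $\min(m,k)$, and the following hold.*

*(a) Let $m>k$, with arbitrary densities. For almost every $x$, the equality $Z(x')=Z(x)$ implies $x'\sim x$. The plot is sufficient.*

*(b) Under (C), the plot is locally sufficient if $m=k$, and it is not locally sufficient if $m<k$.*

**Proof:** Letting $s$ or $t$ tend to infinity shows that the gradients $\nabla\psi(x,\theta)$ span $W(x)$. The claim on the rank follows by analyticity in the bandwidths.

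(a) Fix $x$ and put $g(x',\theta)=\psi(x',\theta)-\psi(x,\theta)$. If $x'\not\sim x$, then $g(x',\cdot)$ is not identically zero, as is again seen by letting $s$ or $t$ tend to infinity. Suppose that nevertheless $Z(x')=Z(x)$. Then each $\theta_i$ is a zero of finite order. So there are partial derivatives $g_i=\partial_\theta^{\alpha_i}g$, possibly of order zero, with
$$g_i(x',\theta_i)=0,\qquad\nabla_\theta g_i(x',\theta_i)\ne0,\qquad i=1,\dots,m.\tag{3.2}$$
For each choice of multi-indices, (3.2) defines a smooth manifold of points $(x',\theta_1,\dots,\theta_m)$. Its tangent vectors satisfy
$$\nabla_\theta g_i\cdot\dot\theta_i=-\nabla_{x'}g_i\cdot\dot x',\qquad i=1,\dots,m.$$
All vectors $\nabla_{x'}g_i$ lie in $W(x')$, so the right-hand sides range over a subspace of $\mathbb R^m$ of dimension at most $k<m$. Hence the projection of the manifold to the bandwidths is nowhere a submersion. By Sard's theorem its image is a null set, and there are only countably many such manifolds.

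Thus for every $x$ the exceptional bandwidths form a null set. The set of exceptional pairs of a point and bandwidths is $\sigma$-compact, so Fubini's theorem gives the first claim.

Since $p_jf_j=\lim_{t\to0}\phi_j(\cdot,t)$ almost everywhere, there is a set of full measure on which $f_1,f_2$ are functions of $Z$. By Lusin's theorem, exhaust it up to a null set by increasing compact sets on which $f_1,f_2$ are continuous. On each of these they are continuous functions of $Z$. Hence they are Borel functions of $Z$ almost everywhere, and $Z$ is sufficient.

(b) If $Z$ has maximal rank $k$, all potentials are functions of $Z$ on a box around any regular point. So are their limits $p_jf_j$, and $Z$ is locally sufficient.

Now let $m<k$, and suppose that $Z$ is locally sufficient for a non-null set $\Theta$ of bandwidths. For $x\in O$ and $v\ne0$, the space $W(x)$ has dimension at least $m$ modulo $v$. Therefore
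$$v\wedge\nabla\psi(x,\theta_1)\wedge\dots\wedge\nabla\psi(x,\theta_m)$$
is a nonzero analytic function of the bandwidths, and it is nonzero somewhere on $\Theta$. Thus $N(x)=\{0\}$ on $O$, contrary to Lemma 2.2. $\square$

In particular, $m=d+1$ always suffices, and the bandwidths may be drawn from any interval, however far from zero.

The dimension count in (a) follows the pattern of generic identifiability and embedding theorems; see Sontag (2002) and Barański, Gutman and Śpiewak (2020). The function $\phi_j(x,\cdot)$ encodes the distribution of distances from $x$ to class $j$, which Dubey, Chen and Müller (2024) call a distance profile. Several bandwidths have been combined in classification before, by Ghosh, Chaudhuri and Sengupta (2006) and by Dutta, Sarkar and Ghosh (2016). These authors aggregate posterior estimates obtained at the individual bandwidths. Theorem 3.1 shows that the joint values of finitely many potentials leave no bias at all.

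## 4 Bayes consistency

Let $X_1,\dots,X_n$, with their labels, be an i.i.d. training sample. The empirical potentials are
$$\hat\phi_j(x,t)=\frac1n\sum_{X_i\text{ in class }j}\gamma_{t\Sigma_j}(x-X_i),$$
and $\hat Z$ is the corresponding plot (3.1). Given $x$, let $\hat\rho$ be the smallest $\rho$ with
$$\rho^2\cdot\#\{i:|\hat Z(X_i)-\hat Z(x)|\le\rho\}\ge\log n .$$
Let $\hat\eta(x)$ be the proportion of the first class among these neighbors. Assign $x$ to the first class if $\hat\eta(x)\ge1/2$. The same sample is used for the plot and for the vote. The choice of the neighborhood is modelled on Kpotufe (2011).

**Theorem 4.1 (fixed bandwidths).** *Let $f_1,f_2$ be arbitrary densities and $m>k$, for example $m=d+1$. For almost all bandwidths the following hold.*

*(a) The rule is strongly Bayes-consistent.*

*(b) If $f_1,f_2$ are locally Lipschitz and $k\ge2$, then almost surely, for almost every $x$ with $f_1(x)+f_2(x)>0$,*
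$$|\hat\eta(x)-\eta(x)|=O\bigl((\log n/n)^{1/(k+2)}\bigr).$$

**Proof:** Take bandwidths as in Theorem 3.1(a), and let $\nu$ be the law of $Z(X)$. On a box around a regular point, $Z$ depends on $k$ coordinates only and embeds them in $\mathbb R^m$. Countably many boxes cover the regular set, which has full measure. Consequently, a set of zero $k$-dimensional Hausdorff measure has a null preimage, and $\nu$ is a $k$-rectifiable measure.

By the density theorem for such measures (Ambrosio, Fusco and Pallara 2000, Theorem 2.83), Besicovitch's differentiation theorem and the sufficiency of $Z$, the following holds for almost every $x$ with $f_1(x)+f_2(x)>0$. If $B_\rho$ is the closed ball of radius $\rho$ around $z=Z(x)$, then as $\rho\to0$,
$$\nu(B_\rho)/\rho^k\to c(x)\in(0,\infty),\qquad E[\eta(X)\mid Z(X)\in B_\rho]\to\eta(x).\tag{4.1}$$
Fix such an $x$.

Put $\delta_n=(\log n/n)^{1/2}$ and $\rho_n=(\log n/n)^{1/(k+2)}$, so that $\delta_n/\rho_n=\rho_n^{k/2}$. A Gaussian kernel is a mixture of indicators of ellipsoids. So the Vapnik–Chervonenkis inequality gives $\sup|\hat Z-Z|=O(\delta_n)$ almost surely.

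Let $Q(\rho)$ count the points with $Z(X_i)\in B_\rho$, and let $Q_1(\rho)$ count those of the first class among them. Apply Bernstein's inequality on a grid of quantiles, and then the Borel–Cantelli lemma. For every constant $A$, almost surely and uniformly in $\rho\le A\rho_n$, both counts deviate from their means by
$$O\Bigl(\sqrt{n\rho_n^k\log n}\Bigr)=O(n\rho_n^{k+1}).\tag{4.2}$$

For a constant $C$ and large $n$, the empirical neighborhood of radius $\rho$ lies between the population neighborhoods of radii $\rho\pm C\delta_n$. By (4.1) and (4.2), $\hat\rho/\rho_n$ therefore converges to a positive constant, and
$$\frac{Q_1(\hat\rho-C\delta_n)}{Q(\hat\rho+C\delta_n)}\le\hat\eta(x)\le\frac{Q_1(\hat\rho+C\delta_n)}{Q(\hat\rho-C\delta_n)}.\tag{4.3}$$
Both bounds converge to $\eta(x)$ almost surely. By Fubini's theorem and dominated convergence, $\int|\hat\eta-\eta|(p_1f_1+p_2f_2)\to0$ almost surely. The excess risk is at most twice this integral, which proves (a).

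For (b), note that the image of the non-regular points has zero $k$-dimensional Hausdorff measure (Federer 1969, Theorem 3.4.3). We may thus assume that $z\ne0$ and that the whole fiber $Z^{-1}(z)$ consists of regular points. The fiber is compact because $Z$ vanishes at infinity. Cover it by finitely many boxes centered on it. For small $\rho$ these boxes also cover $Z^{-1}(B_\rho)$. Two estimates follow.

First, the densities are bounded on the boxes, so
$$\nu(B_{\rho+\delta}\setminus B_{\rho-\delta})=O(\rho^{k-1}\delta)\qquad(\delta\le\rho/2).$$
Second, each $x'\in Z^{-1}(B_\rho)$ lies within $O(\rho)$ of a point $x''$ of the fiber. By Theorem 3.1(a), $x''\sim x$, and so $f_j(x'')=f_j(x)$ by continuity of the densities. The Lipschitz condition gives $\eta(x')=\eta(x)+O(\rho)$.

Inserting these estimates and (4.2) into (4.3) yields $\hat\eta(x)-\eta(x)=O(\rho_n+\delta_n/\rho_n)$. For $k\ge2$ this is $O(\rho_n)$. $\square$

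The proof uses the empirical plot only through $\sup|\hat Z-Z|=O(\delta_n)$. It therefore also covers kernel shapes estimated by sample covariance matrices, if fourth moments exist.

The exponent in (b) is the usual one for Lipschitz regression in $k$ variables. Christie and Aston (2024) obtain rates governed by the dimension of an unknown quotient by selecting among candidate symmetry groups. The present rule needs no such search. It also profits from small ranks that come from no group, as the next section shows. Its guarantee is pointwise, with a constant that depends on $x$ and on the distribution.

## 5 Potentials of rank two

In this section $d\ge3$ and $\Sigma_1=\Sigma_2=I$, so $V$ is closed under $\Delta$. Write $x=r\omega$ with $r=|x|$, and let $\nabla_S,\Delta_S$ be the gradient and Laplacian on the unit sphere.

By a *Cartan–Münzner polynomial* we mean a homogeneous polynomial $F$ of degree $g\ge1$ whose level sets in the unit sphere are connected and which satisfies, for a constant $\kappa$,
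$$|\nabla F|^2=g^2r^{2g-2},\qquad\Delta F=\kappa\,r^{g-2}.$$
Degree one describes rotational symmetry about an axis. Degree two describes rotational symmetry within two complementary subspaces. In degree four there are infinitely many examples whose level sets are not group orbits (Ferus, Karcher and Münzner 1981).

We use two classical facts; see Münzner (1980, 1981) and Cecil and Ryan (2015, Chapter 3).

**(F1)** (Levi-Civita, Segre.) A connected hypersurface of $\mathbb R^d$ with constant principal curvatures is an open piece of a hyperplane, a sphere or a spherical cylinder.

**(F2)** (Cartan, Münzner.) Let $v$ be a smooth function with nonzero gradient on an open subset of the unit sphere. Suppose that $|\nabla_Sv|^2$ and $\Delta_Sv$ are functions of $v$. Then locally the level sets of $v$ are regular level sets of one Cartan–Münzner polynomial, of degree $1,2,3,4$ or $6$.

By Lemma 2.1 we can place the origin so that $r^2$ is basic.

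**Theorem 5.1 (classification).** *Let $f_1,f_2$ be arbitrary densities, and let the origin be any point for which $r^2$ is basic. If $k\le2$, one of the following representations holds almost everywhere, for both classes simultaneously:*

**(H)** $f_j(x)=a_j(r)+b_j(r)H(x)$, *with one homogeneous harmonic polynomial $H$ of positive degree;*

**(I)** $f_j(x)=a_j(r,F(x))$, *with one Cartan–Münzner polynomial $F$.*

*Conversely, under (H) or (I) all potentials are functions of $(r,H)$ or of $(r,F)$, respectively, and $k\le2$.*

**Proof:** *Step 1: the converse.* By the Funk–Hecke formula, convolution with a spherical kernel maps a function $b(r)Y(\omega)$, with $Y$ a spherical harmonic, to a function $\tilde b(r)Y(\omega)$. This settles (H).

On the unit sphere, $|\nabla_SF|^2=g^2(1-F^2)$ and $\Delta_SF=\kappa-g(g+d-2)F$. So the polynomials in $F$ up to any given degree form a $\Delta_S$-invariant space, which is therefore spanned by spherical harmonics. A density of type (I) is an $L^1$-limit of finite sums of such harmonics with radial coefficients. Hence its potentials are functions of $(r,F)$.

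For the direct statement, $k=1$ means that both densities are radial, which is a case of (H). Let $k=2$ from now on.

*Step 2: a criterion for (I).* Suppose that on some open set there is a basic function $y$ such that
$$\nabla y,\nabla r\text{ are independent, and }\ \nabla r\cdot\nabla y,\ \ |\nabla y|^2,\ \ \Delta y\ \text{ are basic.}\tag{5.1}$$
We show that (I) follows.

By the chain rule, $|\nabla u|^2$ and $\Delta u$ are then basic for every basic $u$ on this set. Along rays, $y$ solves an ordinary differential equation $\partial_ry=G(r,y)$. So near a point of radius $r_0$, the function $y$ is determined by $r$ and by $v(\omega)=y(r_0\omega)$, with nonzero derivative in $v$. Thus $v$ is basic, and $|\nabla_Sv|^2$ and $\Delta_Sv$ are functions of $v$.

By (F2) there is a Cartan–Münzner polynomial $F$ such that $x\wedge\nabla F\wedge\nabla u=0$ on an open set, for all $u\in V$. By analyticity this holds on $\mathbb R^d$. The regular level sets of $(r,F)$ are connected, so every potential is constant on them. Letting $t\to0$ gives (I).

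*Step 3: angular derivatives.* We work on a small coordinate box $U\subset O\setminus\{0\}$, which will be shrunk finitely often. Choose $w\in V$ such that $\nabla w$ and $\nabla r$ are independent on $U$. Every $u\in V$ has the form $u=G_u(r,w)$ there. Put
$$A_u=\partial_wG_u,\qquad\mathcal A=\{A_u:u\in V\}.$$
This is a linear space of basic analytic functions, and it contains $A_w=1$.

Choose an infinitesimal rotation $L=x_a\partial_b-x_b\partial_a$ such that $\xi=Lw$ does not vanish on $U$. Note that $\xi$ is analytic on all of $\mathbb R^d$. We have $Lu=\xi A_u$, and $L$ commutes with $\Delta$. Therefore
$$\Delta(\xi A_u)=\xi A_{\Delta u}.\tag{5.2}$$

The space $\mathcal A$ has infinite dimension. Otherwise $LP(\Delta)w=0$ for a nonzero polynomial $P$, first on $U$ and then everywhere. For each rotation $R$ generated by $L$, this gives $P(\Delta)(w\circ R-w)=0$. The Fourier transform of $w\circ R-w\in L^2$ then vanishes off a null set. So $w\circ R=w$ and $\xi=0$, a contradiction.

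*Step 4: two independent functions in $\mathcal A$.* The chain rule gives
$$\Delta u=\partial_r^2G_u+\frac{d-1}r\,\partial_rG_u+A_u\Delta w+2(\nabla r\cdot\nabla w)\,\partial_rA_u+|\nabla w|^2\,\partial_wA_u .\tag{5.3}$$
Both $\Delta u$ and $\Delta w$ belong to $V$ and are basic. So the sum of the last two terms is basic for every $u\in V$.

Suppose that two members of $\mathcal A$ have independent gradients somewhere. Then we can solve the two resulting linear equations for $\nabla r\cdot\nabla w$ and $|\nabla w|^2$, and both are basic. So (5.1) holds with $y=w$, and (I) follows.

*Step 5: reduction to a distance function.* It remains to treat the case where, after shrinking $U$, all members of $\mathcal A$ are functions of one member $z$ with $\nabla z\neq0$. By (5.2), for each $A(z)\in\mathcal A$ the expression
$$|\nabla z|^2A''(z)+\Bigl(\Delta z+2\,\frac{\nabla z\cdot\nabla\xi}{\xi}\Bigr)A'(z)+\frac{\Delta\xi}{\xi}A(z)$$
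is a function of $z$. Take in turn $A=1$, $A=z$, and a member with $A''\ne0$, which exists by Step 3. This shows that all three coefficients are functions of $z$. Replacing $z$ by a suitable function of $z$, we obtain
$$|\nabla z|=1,\qquad\Delta z+2\,\frac{\nabla z\cdot\nabla\xi}{\xi}\ \text{ is a function of }z.\tag{5.4}$$
After shrinking $U$ again, either $z$ is a function of $r$, or $\nabla z$ and $\nabla r$ are independent.

*Step 6: if $z$ is a function of $r$, then (H) holds.* In this case $u=A_u(r)w+B_u(r)$ on $U$. By analyticity the identity holds on whole spheres, for all radii in an interval $J$.

For a spherical harmonic $Y$ of degree $l\ge1$, put $u_Y(r)=\int u(r\omega)Y(\omega)\,d\omega$. This function is analytic on $(0,\infty)$ and satisfies
$$(\Delta u)_Y=u_Y''+\frac{d-1}r\,u_Y'-\frac{l(l+d-2)}{r^2}\,u_Y.\tag{5.5}$$
On $J$ we have $u_Y=A_uw_Y$ for all $u\in V$. Where $w_Y\ne0$, (5.5) therefore gives
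$$A_{\Delta u}=A_u''+\Bigl(\frac{2w_Y'}{w_Y}+\frac{d-1}r\Bigr)A_u'+A_{\Delta w}A_u .$$
Some $A_u$ is nonconstant, so $w_Y'/w_Y$ does not depend on $Y$. Hence all nonzero $w_Y$ are proportional. Since $(\Delta w)_Y=A_{\Delta w}w_Y$, formula (5.5) shows that they all belong to the same degree $l$.

Thus, on the spheres with radii in $J$, the function $w$ is a combination of $1$ and one fixed harmonic $H$. The same is then true of every $u\in V$. If $Y$ is orthogonal to $1$ and $H$, then $u_Y$ vanishes on $J$, and by analyticity for all $r$. Letting $t\to0$ gives (H).

*Step 7: if $\nabla z$ and $\nabla r$ are independent, then (5.1) holds.* Let $\Gamma$ be a small connected piece of a level set of $z$. By (5.4), $z$ is the signed distance from $\Gamma$, up to a constant. For $y\in\Gamma$ put $n(y)=\nabla z(y)$. Let $\lambda_1(y)\le\dots\le\lambda_{d-1}(y)$ be the principal curvatures, with signs such that
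$$\Delta z\bigl(y+\sigma n(y)\bigr)=\partial_\sigma\log\prod_i\bigl(1+\sigma\lambda_i(y)\bigr).$$
Integrating (5.4) along the normal lines shows that, for small $\sigma$,
$$\chi(\sigma)=\frac{\xi(y+\sigma n(y))^2}{\xi(y)^2}\prod_i\bigl(1+\sigma\lambda_i(y)\bigr)$$
does not depend on $y$. The right-hand side is analytic on the whole real line, so it is independent of $y$ for every $\sigma$.

Since $\chi(0)=1$, the function $\chi$ has only countably many zeros. It vanishes at $-1/\lambda_i(y)$ whenever $\lambda_i(y)\ne0$. So each continuous function $\lambda_i$ takes countably many values, and is therefore constant on $\Gamma$. In particular $\Delta z$ is a function of $z$.

To obtain (5.1) with $z$ in the role of $y$, it remains to show that $\nabla r\cdot\nabla z$ is basic on some open subset of a neighborhood of $\Gamma$. Suppose it is not. Write $w=G(r,z)$. In the chain rule for the basic function $\Delta w$, all terms other than $2(\nabla r\cdot\nabla z)\,\partial_r\partial_zG$ are basic, so this term is basic too. Hence $\partial_r\partial_zG=0$, that is,
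$$w=a(r)+b(z),\qquad b'\ne0.$$

If $\Gamma$ were part of a sphere with center $c$, the identity $2x\cdot(x-c)=r^2+|x-c|^2-|c|^2$ would make $\nabla r\cdot\nabla z$ basic. By (F1), $\Gamma$ is therefore part of a hyperplane or a cylinder. So $z$ is locally invariant under translation along a unit vector $e$, which is orthogonal to $\nabla z$. For $x\in\Gamma$ and small $\sigma$ we get
$$(x+\sigma e)\wedge\nabla w(x+\sigma e)=b'(z(x))\,(x+\sigma e)\wedge\nabla z(x).$$
By analyticity this holds for all $\sigma$. Divide by $\sigma$ and let $\sigma\to\infty$. The left-hand side tends to zero, because $\nabla w$ vanishes at infinity. The right-hand side tends to $b'(z(x))\,e\wedge\nabla z(x)\ne0$. This contradiction establishes (5.1) and completes the proof. $\square$

Rank one corresponds to solutions of the heat equation whose level surfaces do not move in time. This is the "matzoh ball soup" problem, treated by Alessandrini (1990), Sakaguchi (1999), and Magnanini, Peralta-Salas and Sakaguchi (2016). The link between stationary level sets and isoparametric functions comes from that work. Equations of the form (5.4) are familiar from progressing waves (Friedlander 1947).

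In rank two the level surfaces may move, and only their intersections stay fixed. To our knowledge this case has not been classified before. In (H) the harmonic polynomial is arbitrary, so the densities need have no continuous symmetry.

## 6 Scaling the data

We return to the two-dimensional pot-pot plot
$$Z_{s,t}(x)=\bigl(\phi_1(x,s),\phi_2(x,t)\bigr),$$
with $d\ge3$. Under *joint scaling* the kernels have a common shape, $\Sigma_1=\Sigma_2$. Under *separate scaling*, $\Sigma_j$ is the covariance matrix of class $j$, which is assumed to exist. We first let the two bandwidths vary freely.

**Theorem 6.1 (two free bandwidths).** *Assume (C), with joint or separate scaling. The following are equivalent:*

*(a) $Z_{s,t}$ is locally sufficient for a non-null set of pairs $(s,t)$;*

*(b) $Z_{s,t}$ is locally sufficient for almost all $(s,t)$;*

*(c) $k\le2$.*

*In particular, if $k\ge3$, then for almost every bandwidth pair there are priors for which no separator on the plot attains the Bayes risk.*

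**Proof:** If $k\le2$, the plot has maximal rank $k$ for almost all $(s,t)$, because $W_1(x)$ and $W_2(x)$ are nonzero almost everywhere and span $W(x)$. Local sufficiency follows as in Theorem 3.1(b). So (c) implies (b), which implies (a).

Assume (a) and $k\ge3$, and form $N(x)$ from the locally sufficient plots. For $v\in N(x)$,
$$v\wedge\nabla\phi_1(x,s)\wedge\nabla\phi_2(x,t)=0\tag{6.1}$$
holds for a non-null set of $(s,t)$, hence for all $(s,t)$. Let $x\in O$ and $v\ne0$. If $W_1(x)$ and $W_2(x)$ were both nonzero modulo $v$, then by (6.1) they would be the same line modulo $v$. This would give $\dim W(x)\le2$. So one of them is contained in $\mathbb Rv$.

If $k_1,k_2\ge2$, it follows that $N(x)=\{0\}$ almost everywhere, contrary to Lemma 2.2. We may thus assume $k_1=1$, and then $k_2\ge2$. So $N(x)\subset W_1(x)$ almost everywhere.

Choose coordinates in which $\Sigma_1=I$ and $f_1$ is radial. Then $W_1(x)\subset\mathbb Rx$, and Lemma 2.2 shows that $\eta$ is invariant under rotations. Hence $f_2$ is radial too. Under either scaling $\Sigma_2$ is now a multiple of $I$, so $k=1$. This is a contradiction. $\square$

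For proportional kernel shapes, Theorem 5.1 lists the densities that satisfy (c). The next theorem completes the list for separate scaling. When the class means $\mu_j$ exist, put
$$q_j(x)=(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j).$$
If $q_1$ and $q_2$ are not proportional, their gradients are independent almost everywhere.

**Theorem 6.2 (separate scaling).** *Under separate scaling, suppose that $q_1$ and $q_2$ are not proportional. Then $k\le2$ if and only if one of the following holds:*

*(a) both classes are elliptical;*

*(b) in suitable affine coordinates, both densities are invariant under $SO(l)\times SO(d-l)$ for some $1\le l<d$;*

*(c) $\mu_1=\mu_2$, and $f_j=a_j(q_j)+b_j(q_j)\,q_{3-j}$ for $j=1,2$.*

*If $\mu_1\ne\mu_2$, only (a) and the axial symmetry in (b) with $l=1$ remain.*

**Proof:** In case (a), $k_1=k_2=1$. In case (b) the covariance matrices, and hence the potentials, are invariant under the group, whose generic orbits have codimension two. In case (c) each class is of type (H) in its own sphered coordinates, so all potentials are functions of $(q_1,q_2)$. In each case $k\le2$.

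Conversely, let $k\le2$. By Lemma 2.1, $W(x)=\operatorname{span}(\nabla q_1,\nabla q_2)$ almost everywhere.

Suppose first that $\mu_1\ne\mu_2$ and that (a) fails, say $k_1=2$. Take coordinates with $\Sigma_1=I$ and $\mu_1=0$. Theorem 5.1, applied to the pair $f_1,f_1$, gives a homogeneous polynomial $P$ such that
$$W(x)=W_1(x)=\operatorname{span}(x,\nabla P(x))$$
almost everywhere. Hence $x\wedge\nabla P\wedge\nabla q_2=0$. The homogeneous parts of this polynomial identity vanish separately, so the nonzero vector $e=\Sigma_2^{-1}\mu_2$ lies in $W(x)$. Thus $W(x)=\operatorname{span}(x,e)$ almost everywhere. All potentials, and so both densities, are invariant under the rotations about $\mathbb Re$.

Now let $\mu_1=\mu_2=0$ and $\Sigma_1=I$, so that $q_2=x^TBx$ with $B$ not a multiple of $I$. If $B$ has two distinct eigenvalues, then $W(x)=\operatorname{span}(x,Bx)$ is normal to the orbits of the rotations within the two eigenspaces. This gives (b).

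Otherwise $x,Bx,B^2x$ are independent almost everywhere, so $|\nabla q_2|^2=4|Bx|^2$ is not basic on any open set. Write locally $\phi_1(\cdot,t)=G(q_1,q_2)$. The functions $\Delta\phi_1$, $\Delta q_1$, $\Delta q_2$, $|\nabla q_1|^2$ and $\nabla q_1\cdot\nabla q_2=4q_2$ are basic. The chain rule therefore forces $\partial_2^2G=0$. As in Step 6 above, analyticity extends the form $a(q_1)+b(q_1)q_2$ to all spheres, and it passes to $f_1$ as $t\to0$. The same argument applies to the second class, which gives (c). $\square$

Both kinds of example include plots that are sufficient, and not merely locally so, at all bandwidths. For unimodal elliptical classes under separate scaling, $\phi_j$ is a strictly decreasing function of $q_j$. For any homogeneous harmonic $H$ of positive degree, take spherical kernels and
$$f_1=\gamma_I,\qquad f_2=\gamma_I\cdot\bigl(1+\varepsilon He^{-r^2}\bigr)$$
with small $\varepsilon>0$. Then $\phi_1$ determines $r$, and $\phi_2=a(r)+b(r)H$ with $b>0$ determines $H$.

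Pokotylo and Mosler also tie the two bandwidths together, by equality or by a linear regression of their logarithms. For these one-parameter families we obtain a necessary condition.

**Theorem 6.3 (bandwidth regression).** *Assume (C). Suppose that the class means exist and that $q_1,q_2$ are not proportional. Let $a,b>0$. If $Z_{s,as^b}$ is locally sufficient for a set of values $s$ with an accumulation point in $(0,\infty)$, then the plot $(q_1,q_2)$ is locally sufficient.*

**Proof:** For $v\in N(x)$, identity (6.1) holds with $t=as^b$ on the given set, hence for all $s$. Divide it by $\phi_1\phi_2$, multiply by $st$, and let $s\to\infty$. By (2.1), $v\wedge\nabla q_1\wedge\nabla q_2=0$.

Consider the vector fields that Cramer's rule associates with the plot $(q_1,q_2)$. They are orthogonal to $N(x)$, and they are complete because they preserve $q_1$. By Lemma 2.2 their flows preserve $\eta$. At regular points they span the tangent spaces of the fibers, which proves the claim. $\square$

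Under separate scaling, $(q_1,q_2)$ is the $DD$-plot of the Mahalanobis depth, up to monotone changes of the axes. The Bayes optimality of $DD$-classifiers is known for unimodal elliptical classes (Li, Cuesta-Albertos and Liu 2012; Lange, Mosler and Mozharovskyi 2014), and this restriction was one motive for the pot-pot plot. Theorems 6.1 to 6.3 show that, for distinct means and generic fixed bandwidths, the pot-pot plot is locally sufficient only when the Mahalanobis $DD$-plot already is.

## 7 Conclusion

A classifier trained on potentials can remove their smoothing bias completely. The number of coordinates it needs is determined, to within one, by the rank of the potentials. The plot of $d+1$ potential differences at generic fixed bandwidths is sufficient for every pair of densities. A nearest-neighbor rule on it is strongly Bayes-consistent, with a pointwise rate governed by the rank and not by the number of attributes.

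The two-dimensional plot can be exact at generic bandwidths only for the densities listed in Theorems 5.1 and 6.2. These comprise elliptical classes, classes that differ from spherical ones by a single harmonic, and classes built on isoparametric foliations. For all other pairs that satisfy (C), a bias remains for some priors, whichever separator is used.

Our results concern Gaussian kernels and exact compensation, so they do not exclude useful partial compensation in finite samples. The necessary conditions refer to optimality for all priors; optimality for a single prior is a weaker requirement. A complete list for tied bandwidths remains open, as do bounds on the excess risk that are uniform over distributions of a given rank.
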